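# Local Causal Discovery under Local Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery asks for the direct causes and effects of one target variable. Existing methods that recover causal strengths under feedback use only a few variables, but they assume a linear model for all of them. We show that no functional model is needed away from the target. Suppose that the target and its children have independent additive noises and that the edges leaving the target are linear. The rest of the system may be nonlinear, cyclic, confounded and subject to selection. If the equations containing the target are linear, non-Gaussian noise identifies them. If they are nonlinear in the other variables, a noise law guarantees identification exactly when its log-density is not an exponential polynomial. Without selection and under damped feedback, the edges are then uniquely oriented, even when cycles intersect. For linear equations on a bounded number of variables, we also give a polynomial-time estimator whose sample size is logarithmic in the dimension.

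## 1 INTRODUCTION

A biologist may measure thousands of genes and want the regulators and targets of only one. Local causal discovery serves this purpose without reconstructing the whole network. Ideally, its conclusions would also not depend on modelling the whole network correctly.

Methods based on conditional independence need no functional model. They now accommodate hidden variables together with selection (Li et al., 2026) or cycles (arXiv:2612.36205), but they stop at a Markov equivalence class. Dai et al. (2024) go further in the linear non-Gaussian (LiNG) cyclic model of Lacerda et al. (2008). They apply independent subspace analysis (ISA) to the Markov blanket of a target and recover the weighted edges into the target and its children, for every equivalent model.

One of their reasons for allowing cycles is that acyclicity cannot be checked outside the variables under study. The same objection applies to linearity, which they assume everywhere. A single saturating response along a feedback loop breaks their method (Example 1). Later results on cyclic LiNG models also assume global linearity (Drton et al., 2025; Dai et al., 2026; Oh et al., 2026). Nonlinear additive noise theory likewise restricts every equation, and treats acyclic graphs (Peters et al., 2014) or two variables with feedback (Mooij et al., 2011) or selection (Zhang et al., 2016).

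**Contributions.** We restrict only the equations in which the target appears.

1. Linear equations with non-Gaussian noise are identified in an arbitrary environment, provided the data have a density (Theorem 1).
2. Linearity is needed only in the target itself. We determine exactly which noise laws then guarantee identification (Theorems 2 and 3).
3. Under damped feedback and without selection, a covariance rule orients all recovered equations (Theorem 4). In particular, one variable with linear effects on all the others identifies an entire nonlinear cyclic network.
4. Linear equations on boundedly many of $d$ variables can be estimated from $O(\log d)$ samples, without knowing the Markov blanket (Theorem 5).

**Earlier ideas used here.** Adding a constant to the target's column of the data simulates a shift of the local noises. The shift acts like the auxiliary variable in the nonlinear ICA of Hyvärinen et al. (2019). Their theorem requires an observed auxiliary variable, a smooth invertible mixing, and a joint variability condition on all sources. Matzkin (2008) and Berry and Haile (2018) identify nonlinear simultaneous equations using a separate exogenous instrument for each equation. Here the equations share one endogenous variable instead.

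Our linear argument adapts uniqueness proofs for sums of ridge functions (Buhmann and Pinkus, 1999; Yuan, 2011) and for ICA through log-densities (Theis, 2004). Our nonlinear argument uses the Abel–Bol finiteness principle of web geometry (see Pereira and Pirio, 2015), which we reprove in the form needed.

## 2 PROBLEM SETUP

### 2.1 Local Systems and the Goal

Write the observed vector as $X=(X_T,Z)\in\mathbb R^d$, where $T$ is the target. Our main example is the additive noise form

$$X_T=h_T(Z)+N_T,\qquad X_c=b_cX_T+h_c(Z)+N_c\quad(c\in\operatorname{ch}(T)),\tag{1}$$

where $b_c\ne0$ and $h_c$ does not depend on $X_c$. Each equation can be solved for $X_T$. Doing so gives a form that no longer records which variable the equation determines.

**Definition 1.** A *local system* consists of the following.

- **Local equations.** For some $m\ge1$ and measurable functions $y_i$,
$$X_T=y_i(Z)+E_i,\qquad i=1,\dots,m.\tag{2}$$
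The noise $E_i$ has a density $f_i$ that is positive on an open interval $I_i$ and zero elsewhere. The function $\psi_i=\log f_i$ is locally integrable on $I_i$.
- **Environment.** All other equations form an arbitrary measurable constraint on $(Z,H,U)$. The hidden variables $H$ and the exogenous input $U$ take values in standard Borel spaces. The variables $E_1,\dots,E_m,U$ are independent.
- **Equilibrium.** For almost every $(E,U)$ there is exactly one solution $(X_T,Z,H)$, and it depends measurably on $(E,U)$.
- **Selection.** A sample is kept with probability $\sigma(Z,H,U)$, where $\mathbb E\sigma>0$. If some $I_i\neq\mathbb R$, we require $\sigma>0$ almost surely.

The system *induces* the law of $X$ among the kept samples. It is *linear* if all $y_i$ are linear, and *analytic* if all are real-analytic.

These two adjectives place no restriction on the environment. It may carry nonlinear feedback from the children of $T$ to its parents, through hidden variables and with dependent, nonadditive noises. As in Dai et al. (2024), the variables in the local equations are observed.

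Write $e_i(x)=x_T-y_i(z)$, so that $E_i=e_i(X)$. In a linear system, $e_i(x)=w_i\cdot x$ with $w_{iT}=1$.

We compare two systems that induce the same law, and mark the second with tildes. They may differ in their number of equations, noises, environment and selection. Equation $i$ of the first is *shared* if $y_i(Z)-\tilde y_j(Z)$ is almost surely constant for some $j$. The goal is to show that the equations are shared, and then to orient them.

### 2.2 Why ISA Does Not Suffice

**Example 1.** Let $T=2$ and, with independent Laplace noises,
$$X_1=\tfrac12\tanh X_3+U,\qquad X_2=X_1+N_2,\qquad X_3=X_2+N_3.$$
Both local equations are linear. To split off $N_2$ and $N_3$, ISA needs a third linear form $X_1+aN_2+bN_3$ independent of them. But $\mathbb E[X_1\mid N_2,N_3]$ is bounded and strictly increasing in $N_2+N_3$. It is therefore not affine, and no such form exists. ∎

Some restriction is needed on both the target's equation and its children's.

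**Example 2.** Take a linear pair $P\to T$. If children may have arbitrary mechanisms, the same law arises from $T\to P$, by drawing $X_P$ from its conditional law given $X_T$. Likewise, a linear pair $T\to C$ can be reversed if the target's mechanism may be arbitrary. ∎

## 3 LOCAL DISCOVERY IN AN ARBITRARY ENVIRONMENT

We first find a feature of the observed law that the environment cannot change. We recover the equations from it and then orient them. All proofs are in Appendix A.

### 3.1 The Conditional Law of the Target

Adding the same number to every $E_i$ adds it to $X_T$ and leaves $(Z,H)$ unchanged. The environment thus responds only to differences of the local noises.

**Lemma 1.** *Under the induced law, $X_T$ given $Z=z$ has density*
$$p(t\mid z)\ \propto\ \prod_{i=1}^m f_i\bigl(t-y_i(z)\bigr).\tag{3}$$
*The induced law of $E$ is absolutely continuous with respect to $f_1\otimes\cdots\otimes f_m$, and equivalent to it if $\sigma>0$ almost surely.*

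For a directed acyclic graph, (3) is the usual Markov blanket formula. The lemma shows that it survives arbitrary feedback and selection in the environment. The remaining question is whether the product determines its factors.

### 3.2 Linear Equations

**Theorem 1 (Linear equations).** *Let two linear local systems induce the same law, and let this law have a density. Then every equation of the first system with non-Gaussian noise is shared.*

Differentiating the logarithm of (3) in $t$ removes the normalizing constant. Three further derivatives give the tensor $\sum_i\psi_i^{(4)}(w_i\cdot x)\,w_i^{\otimes3}$, whose decomposition is unique. A row can be missed only if $\psi_i$ is a polynomial of degree at most three on all of $\mathbb R$, which forces a Gaussian. The proof carries this out without smoothness of the densities and without conditions on the support of $Z$.

### 3.3 Nonlinear Equations

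When the $y_i$ may be nonlinear, non-Gaussianity is no longer enough.

**Example 3** (cf. Zhang and Hyvärinen, 2009). Let $\Gamma_1,\Gamma_2$ be independent unit-scale gamma variables. Put $X_T=\log\Gamma_1$ and $X_c=X_T-\log\Gamma_2$. Then
$$X_T=-\log(1+e^{-X_c})+\log(\Gamma_1+\Gamma_2),$$
and the last term is independent of $X_c$. Both $T\to c$ and $c\to T$ fit the data. ∎

An *exponential polynomial* is a finite linear combination of functions $s^qe^{\lambda s}$, with integers $q\ge0$ and $\lambda\in\mathbb C$. These are the solutions, also in the sense of distributions, of nontrivial homogeneous linear differential equations with constant coefficients.

**Definition 2.** A noise density is *exceptional* if it is positive on $\mathbb R$ and its logarithm agrees almost everywhere with an exponential polynomial.

These are the laws whose location families are exponential families (Ferguson, 1962). They include the Gaussian and log-gamma laws. Uniform, exponential, Laplace, logistic and Student laws are not exceptional.

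**Theorem 2 (Nonlinear equations).** *Let two local systems induce the same law, and suppose that $f_1$ is not exceptional.*

*(a) If both systems are analytic and the law has a density, then equation 1 is shared.*

*(b) Suppose instead only that $I_i=\mathbb R$ for all $i$. Then there is a countable set $Q$ such that, almost surely, $\tilde y_j(Z)-y_1(Z)\in Q$ for some $j$. If, in addition, $\psi_i(\cdot+c)-\psi_1$ is an exponential polynomial only for $(i,c)=(1,0)$, then equation 1 is shared.*

The other noises may be exceptional. Part (b) allows merely measurable mechanisms and discrete or deterministic environments. At that generality some additional condition is needed: two equations with the same noise law can be interchanged on the event $|y_1(Z)-y_2(Z)|>1$.

No law can be removed from the exceptional class.

**Theorem 3 (Sharpness).** *For every exceptional density $f$, there are two analytic local systems that induce the same law with a density and share no equation. All their noises have density $f$, and they have no environment and no selection.*

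Thus, among analytic local systems with a density, a noise law guarantees identification of its equation if and only if it is not exceptional.

### 3.4 Orientation under Damped Feedback

We return to the form (1) and ask which variable each recovered equation determines. Selection can hide this information.

**Example 4.** Let $g$ be a bounded positive density. The law proportional to
$$g(x_1)\,f_1(x_T-x_1)\,f_2(x_2-x_T)\,g(x_2)$$
arises from $1\to T\to2$ with selection on $X_2$. It also arises from $2\to T\to1$ with selection on $X_1$. ∎

We therefore exclude selection in this subsection. Selection depending on $U$ alone is still allowed, since it can be absorbed into the law of $U$. A stability condition is needed as well, because even linear cycles can be reversed (Lacerda et al., 2008).

Let $\Lambda_{ik}\in[0,\infty]$ be the Lipschitz constant of the mechanism of $X_i$ in its argument $x_k$, uniformly over its other arguments. We use the convention $\infty\cdot0=0$.

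**Definition 3.** For $i\in\{T\}\cup\operatorname{ch}(T)$, let $\bar X$ be the equilibrium after $N_i$ alone is replaced by an independent copy. Feedback into $i$ is *damped* if, almost surely,
$$\sum_{k\ne i}\Lambda_{ik}|X_k-\bar X_k|<|X_i-\bar X_i|.$$

**Lemma 2.** *Suppose the whole system is a structural model on finitely many real variables. If the restriction of $\Lambda$ to each strongly connected component is finite and has spectral radius below one, then feedback into $T$ and each child is damped.*

This covers every acyclic model, every stable linear model with disjoint cycles, and contractive nonlinear models with intersecting cycles. For a linear model with adjacency matrix $B$, the condition bounds the spectral radius of $|B|$. It is stronger than the stability notion for which Dai et al. (2024) find that intersecting cycles prevent local identification.

**Theorem 4 (Orientation).** *Assume (1), no selection, finite variances, and damped feedback into $i$. Let $e$ be the residual function of the equation of $X_i$, known up to a nonzero factor and an additive constant. Then $i$ is the unique maximizer over $k$ of*
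$$\operatorname{Lip}_k(e)\,\bigl|\operatorname{cov}(X_k,e(X))\bigr|,\tag{4}$$
*where $\operatorname{Lip}_k(e)$ is the Lipschitz constant of $e$ in $x_k$.*

In a globally linear model, (4) is proportional to the absolute relative gain of control theory (Bristol, 1966). Combining the theorems gives unique identification.

**Corollary 1.** *Let two systems of the form (1) have no selection and damped feedback into $T$ and its children. Suppose they induce the same law, which has a density and finite variances. Assume one of the following for both systems:*

- *the functions $h$ are linear and the local noises are non-Gaussian;*
- *the functions $h$ are analytic and the local noises are not exceptional.*

*Then they have the same children of $T$, the same coefficients $b_c$, and the same functions $h_T,h_c$ up to additive constants.*

In particular, all edges into $T$ and its children are identified. If every other variable is a child of $T$, the corollary identifies the whole nonlinear cyclic model.

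## 4 CLASSIFICATION-BASED ESTIMATOR

Lemma 1 suggests a contrastive method in the spirit of Gutmann and Hyvärinen (2010). Toss a fair coin $Y\in\{0,1\}$ and form $X^*=(X_T-Y,Z)$. Write $\Delta g(s)=g(s+1)-g(s)$. In a linear system with positive noise densities, the log-odds of $Y=1$ given $X^*=x$ are

$$r^*(x)=\log\frac{p(x_T+1\mid z)}{p(x_T\mid z)}=\sum_{i=1}^m\Delta\psi_i(w_i\cdot x).\tag{5}$$

The optimal classifier is thus a network with one hidden layer, whose weights are the local equations.

For a finite-sample guarantee, fix $k$ and $L\ge1$ and assume:

- **(A1)** The rows $w_i$ satisfy $w_{iT}=1$ and are supported on a common set of at most $k$ coordinates. Their matrix has full row rank and singular values in $[1/L,L]$.
- **(A2)** Each $\psi_i$ is $L$-Lipschitz on $\mathbb R$, and $\|\Delta^4\psi_i\|_{L^2[-1,1]}\ge1/L$.
- **(A3)** Every observed variable has second moment at most $L$. Every marginal on at most $2k$ coordinates that include $T$ has a density of at least $1/L$ on the cube with sides $[-8,8]$.

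The second part of (A2) is a margin of non-Gaussianity. Centered Laplace, logistic and Student laws satisfy (A2) for a suitable $L$.

**Algorithm 1 (Shift-contrastive local discovery).** The input is $n$ samples, a resolution $\eta$ and a penalty $\lambda$.

1. Form the labelled samples $(X^*,Y)$.
2. For each support and each number of rows $1\le\hat m\le k$, take an $\eta$-net of the matrices satisfying (A1).
3. For each matrix in the nets, minimize the average logistic loss of $\sum_j\hat r_j(\hat w_j\cdot x)$. Each $\hat r_j$ is continuous, piecewise linear and bounded by $L$ in absolute value. Its knots are $\pm((1+\eta)^q-1)$ for $0\le q\le\lceil2\eta^{-1}\log(1/\eta)\rceil$, and it is constant beyond them.
4. Return the matrix with the smallest loss plus $\lambda\hat m$.

**Theorem 5 (Finite samples).** *There are constants $c,C,C'>0$, depending only on $k$ and $L$, with the following property. Assume (A1)–(A3), and let $0<\varepsilon<1/(2L)$ and $0<\alpha<1$. Take $\eta=c\varepsilon$ and $\lambda=C'\eta^2$. If*
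$$n\ge C\varepsilon^{-2}\Bigl(\log\frac d\alpha+\varepsilon^{-1}\log^2\frac2\varepsilon\Bigr),$$
*then, with probability at least $1-\alpha$, Algorithm 1 returns exactly $m$ rows, and after reordering $\|\hat w_i-w_i\|_2\le\varepsilon$ for all $i$.*

For fixed $k$ and $L$, the algorithm solves $O(d^k\varepsilon^{-k^2})$ convex programs of polynomial size. We do not claim that the dependence on $\varepsilon$ is optimal.

## 5 CONCLUSION

The equations containing a target can be identified without a model for the rest of the system. Non-Gaussianity suffices when they are linear. When they are linear only in the target, the obstruction is exactly the class of exponential-polynomial log-densities. Damped feedback then determines the edge directions in the absence of selection. Our results are theoretical and require unconfounded local noises with densities. Hidden variables inside the local equations and nonlinear edges leaving the target are left open.

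## References

S. Berry and P. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86.

E. Bristol (1966). On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control* 11.

M. Buhmann and A. Pinkus (1999). Identifying linear combinations of ridge functions. *Advances in Applied Mathematics* 22.

H. Dai, I. Ng, Y. Zheng, Z. Gao and K. Zhang (2024). Local causal discovery with linear non-Gaussian cyclic models. *AISTATS*.

H. Dai, I. Albrecht, P. Spirtes and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*.

M. Drton, M. Garrote-López, N. Nikov, E. Robeva and Y. S. Wang (2025). Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.

T. Ferguson (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics* 33.

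M. Gutmann and A. Hyvärinen (2010). Noise-contrastive estimation. *AISTATS*.

A. Hyvärinen, H. Sasaki and R. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

G. Lacerda, P. Spirtes, J. Ramsey and P. Hoyer (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang and F. Xie (2026). Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866.

*Local constraint-based causal discovery in the presence of cycles and latent variables* (2026). arXiv:2612.36205.

R. Matzkin (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76.

J. Mooij, D. Janzing, T. Heskes and B. Schölkopf (2011). On causal discovery with cyclic additive noise models. *NeurIPS*.

S. Oh, S. Han and G. Park (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

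J. V. Pereira and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

J. Peters, J. Mooij, D. Janzing and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.

F. Theis (2004). A new concept for separability problems in blind source separation. *Neural Computation* 16.

M. Yuan (2011). On the identifiability of additive index models. *Statistica Sinica* 21.

K. Zhang and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

K. Zhang, J. Zhang, B. Huang, B. Schölkopf and C. Glymour (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1

Put $D_i=E_i-E_m$. Eliminating $X_T$ from (2) leaves the equations $y_m(Z)-y_i(Z)=D_i$ and the constraint of the environment. Their solutions correspond bijectively to those of the full system, through $X_T=y_m(Z)+E_m$. By uniqueness, $(Z,H)$ is almost surely a function of $(D,U)$.

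Given $(D,U)$, the variable $E_m$ has density proportional to $s\mapsto\prod_if_i(D_i+s)$. Substituting $s=t-y_m(Z)$ shows that $X_T$ has conditional density (3). The selection probability is a function of $(D,U)$, so selection does not change this conditional law. That law depends on $(D,U)$ only through $Z$, which proves (3).

Finally, selection multiplies the density of $E$ by $\mathbb E[\sigma\mid E]/\mathbb E\sigma$. ∎

### A.2 Preparation for Theorems 1 and 2

All probabilities now refer to the common induced law. Put $I(z)=\bigcap_i(y_i(z)+I_i)$. By Lemma 1, for almost every $z$ we have $I(z)=\tilde I(z)$, and
$$\sum_i\psi_i(t-y_i(z))-\sum_j\tilde\psi_j(t-\tilde y_j(z))$$
is constant for almost every $t\in I(z)$.

Let $J$ be a bounded open interval with rational endpoints. For $\chi\in C_c^\infty(J)$, define $G_i(u)=\int\psi_i(u+s)\chi'(s)\,ds$, and define $\tilde G_j$ likewise. The function $G_i$ is smooth on $\{u:u+\bar J\subset I_i\}$, with

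$$G_i^{(q)}(u)=(-1)^q\int\psi_i(u+s)\chi^{(q+1)}(s)\,ds.\tag{6}$$

Let $\Omega_J$ be the open condition that $E_i+\bar J\subset I_i$ and $\tilde E_j+\bar J\subset\tilde I_j$ for all $i,j$. Almost surely, it is equivalent to $X_T+\bar J\subset I(Z)$. Since $\int\chi'=0$,

$$\sum_iG_i(E_i)-\sum_j\tilde G_j(\tilde E_j)=0\quad\text{almost surely on }\Omega_J.\tag{7}$$

When discarding null sets, we restrict $\chi$ to a countable family that is dense in every $C^q$ norm. Linear relations among the integrals (6) then extend to all $\chi$ by continuity. We use three facts.

**(F1)** *If $I_1\ne\mathbb R$, then some $y_1(Z)-\tilde y_j(Z)$ is constant on an event of positive probability.*

Let $\beta_i$ be the right endpoint of $I_i$, and suppose by symmetry that $\beta_1<\infty$. Here $\sigma>0$, so by Lemma 1 there is positive probability that $\beta_1-E_1<\beta_i-E_i$ for all $i\ne1$. On this event the right endpoint of $I(Z)$ is $y_1(Z)+\beta_1$. It must equal one of the finitely many numbers $\tilde y_j(Z)+\tilde\beta_j$.

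**(F2)** *If $I_1=\mathbb R$, then for every $u\in\mathbb R$ there is a $J$ such that $\Omega_J\cap\{u\in E_1+J\}$ has positive probability.*

The event that $E_i+u-E_1\in I_i$ for all $i$ has positive probability. Indeed, it is certain when all $I_i=\mathbb R$. Otherwise it is a nonempty open condition on $E\in\prod_iI_i$, and Lemma 1 applies. On this event $X_T+(u-E_1)\in I(Z)$, so one of the countably many intervals $J$ works.

**(F3)** *Let $\nu$ be a measure on an open subset of $\mathbb R^n$ that gives no mass to smooth hypersurfaces. For smooth $g$, all derivatives of $g$ vanish at $\nu$-almost every zero of $g$.*

At any other zero, some partial derivative $g_1$ of $g$, possibly $g$ itself, satisfies $g_1=0$ and $\nabla g_1\ne0$. Such points lie in countably many hypersurfaces.

### A.3 Proof of Theorem 1

Suppose that equation 1 is not shared, so $w_1\ne\tilde w_j$ for all $j$. Since $Z$ has a density, (F1) gives $I_1=\mathbb R$. The rows of each system are linearly independent, because $E$ and $\tilde E$ have densities.

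If $w_1$ lies in the span of the $\tilde w_j$, choose an index $j_0$ with a nonzero coefficient in its expansion. Otherwise choose any $j_0$. Then $w_1$ lies outside the span of each of the three groups

$$\{w_i:i\ne1\},\qquad\{\tilde w_{j_0}\},\qquad\{\tilde w_j:j\ne j_0\}.\tag{8}$$

For the middle group, this uses that all rows have $T$-coordinate one. Choose $v_1,v_2,v_3$ orthogonal to the respective groups, with $w_1\cdot v_a\neq0$.

By (7) and (F3), every derivative of $\sum_iG_i(w_i\cdot x)-\sum_j\tilde G_j(\tilde w_j\cdot x)$ vanishes almost surely on $\Omega_J$. Differentiating along $v_1,v_2,v_3$ removes all terms but the first, so $G_1^{(3)}(E_1)=0$ there. By (6), $\psi_1^{(4)}=0$ as a distribution on $E_1+J$.

By (F2), this holds near every real point. Hence $\psi_1$ is a polynomial of degree at most three. Since $e^{\psi_1}$ is integrable on $\mathbb R$, it is a Gaussian density. ∎

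### A.4 Proof of Theorem 2

We begin with the classical finiteness principle.

**Lemma 3.** *Let $v_1,\dots,v_K$ be formal power series in several variables, with zero constant terms and nonzero, pairwise nonproportional linear parts. The tuples of univariate formal series $(F_1,\dots,F_K)$ with $\sum_lF_l(v_l)=0$ form a vector space of dimension at most $K^2$.*

*Proof.* It suffices to show that such a tuple is zero if all its coefficients of degree below $K$ vanish. Otherwise, let $q\ge K$ be the lowest degree present. Then $\sum_lc_l\ell_l^q=0$, where $\ell_l$ is the linear part of $v_l$ and the $c_l$ are not all zero.

Fix $l$. For each $l'\ne l$, differentiate once in a direction that annihilates $\ell_{l'}$ but not $\ell_l$. What remains is $c_l$ times a nonzero multiple of $\ell_l^{q-K+1}$. So every $c_l$ is zero, a contradiction. ∎

**Lemma 4.** *Let $\nu$ be a finite measure as in (F3), and let $e_i,\tilde e_j$ be smooth functions on its domain. Assume that:*

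- *the image of $\nu$ under $(e,\tilde e)$ is absolutely continuous with respect to the law of $(E,\tilde E)$;*
- *at almost every point, there is a vector on which all $de_i$ and $d\tilde e_j$ take the value one.*

*Then, for every $J$ and $\nu$-almost every $p$ at which $(e,\tilde e)$ satisfies $\Omega_J$:*

*(i) if $de_1\ne d\tilde e_j$ at $p$ for all $j$, then $\psi_1(e_1(p)+\cdot)$ is an exponential polynomial on $J$;*

*(ii) if $de_1=d\tilde e_j$ at $p$, then $\psi_1(e_1(p)+\cdot)-\tilde\psi_j(\tilde e_j(p)+\cdot)$ is an exponential polynomial on $J$.*

*Proof.* For $i\ne i'$, the variable $E_i-E_{i'}$ has a density, while the critical values of $e_i-e_{i'}$ form a null set by Sard's theorem. Thus the $de_i$ are distinct almost everywhere. The same holds for the $d\tilde e_j$.

Apply (F3) to the left side of (7) and to the first partial derivatives of each $e_i-\tilde e_j$. At almost every $p$ under consideration, we obtain two conclusions:

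- identity (7) holds as an identity of Taylor series at $p$;
- whenever $de_i=d\tilde e_j$ at $p$, the Taylor series of $e_i-e_i(p)$ and $\tilde e_j-\tilde e_j(p)$ coincide.

Merge each such pair of terms in (7). This leaves $K$ series whose linear parts are distinct. They are nonzero and nonproportional because they take the value one on a common vector. Lemma 3 therefore applies, and its space of tuples does not depend on $\chi$.

Let $\theta$ be the function in (i) or (ii), as appropriate. By (6), the univariate series attached to $e_1$ has $q$-th derivative $(-1)^q\int\theta\chi^{(q+1)}$ at zero. As $\chi$ varies, the vector of these derivatives for $0\le q\le K^2$ stays in a proper subspace. Hence there are constants $a_q$, not all zero, with
$$\sum_{q=0}^{K^2}a_q\int\theta\,\chi^{(q+1)}=0\qquad\text{for all }\chi\in C_c^\infty(J).$$
So $\theta$ solves a nontrivial differential equation with constant coefficients on $J$. ∎

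**Lemma 5.** *Let $\psi\in L^1_{\rm loc}(\mathbb R)$ not be an exponential polynomial. Then $\Delta_h\psi=\psi(\cdot+h)-\psi$ is an exponential polynomial for only countably many $h$.*

*Proof.* Otherwise there are two nonzero such values $h,h'$ with irrational ratio. The operator $\Delta_h$ maps the exponential polynomials onto themselves. Indeed, on polynomial multiples of $e^{\lambda s}$ it is invertible if $e^{\lambda h}\neq1$, and otherwise lowers the degree by exactly one.

Thus $\psi=P+\pi$, where $P$ is an exponential polynomial and $\pi$ is $h$-periodic. The function $\Delta_{h'}\pi$ is a periodic exponential polynomial, so it has finitely many nonzero Fourier coefficients. Since $h'/h$ is irrational, the same holds for $\pi$. Then $\psi$ is an exponential polynomial, a contradiction. ∎

**Proof of part (a).** Suppose that equation 1 is not shared. Each $y_1-\tilde y_j$ is then a nonconstant analytic function, so its level sets and its critical set are Lebesgue null. By (F1), $I_1=\mathbb R$.

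Apply Lemma 4 to the law of $X$ and the residual functions, using the coordinate direction of $x_T$ as the common vector. Case (i) holds almost everywhere. By (F2), $\psi_1$ agrees with an exponential polynomial near every point. By analytic continuation these are all the same exponential polynomial. So $f_1$ is exceptional, a contradiction.

**Proof of part (b).** Since $I(Z)=\mathbb R$, all $\tilde I_j$ equal $\mathbb R$ as well. Define
$$Q_j=\{c:\psi_1(\cdot+c)-\tilde\psi_j\text{ is an exponential polynomial}\}.$$
Lemma 5, applied to differences of elements of $Q_j$, shows that $Q_j$ is countable.

Let $\mu$ be the law of $(E,\tilde E)$. Let $A$ be the Borel set on which $E_1-\tilde E_j\notin Q_j$ for every $j$. We show that $\mu(A)=0$.

Suppose not. Choose a smooth embedded submanifold $M\subset\mathbb R^{m+\tilde m}$ of least dimension with $\mu(A\cap M)>0$, and shrink it to a single chart of positive measure. By minimality, the restriction $\nu$ of $\mu$ to $A\cap M$ gives no mass to hypersurfaces of $M$.

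Given $Z$, the vector $(E,\tilde E)$ has an atomless law on a line with direction $\mathbf 1=(1,\dots,1)$. Points where this line meets $M$ without being tangent to it are isolated, hence countable. So $\mathbf 1$ is tangent to $M$ at $\nu$-almost every point.

Lemma 4 now applies to the coordinate functions on $M$, with $J=(-q,q)$ for all positive integers $q$. Case (i) would make $f_1$ exceptional. Case (ii) would place $p$ outside $A$. Both are impossible, so $\mu(A)=0$. Since $E_1-\tilde E_j=\tilde y_j(Z)-y_1(Z)$, the first claim holds with $Q=\bigcup_jQ_j$.

For the second claim, fix some $j$ and $c\in Q_j$. Then $\tilde f_j$ is not exceptional, and we may exchange the roles of the two systems. Almost surely, there is an $i$ for which $\tilde\psi_j(\tilde E_j+\cdot)-\psi_i(E_i+\cdot)$ is an exponential polynomial. Hence so is $\psi_1(\tilde E_j+c+\cdot)-\psi_i(E_i+\cdot)$. The additional hypothesis forces $i=1$ and $E_1=\tilde E_j+c$. ∎

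### A.5 Proof of Theorem 3

Let $\mathcal U$ be the real span of $1,s,s^2$ and all translates of $\log f$. It is finite-dimensional and translation invariant. Choose a basis $1,g_1,\dots,g_r$ with $g_1(s)=s$ and $g_2(s)=s^2$.

Put $m=r+1$ and $F_a(u)=\sum_{i=1}^mg_a(u_i)$. Define a vector field on $\mathbb R^m$ by
$$V_i(u)=(-1)^i\det\bigl(g_a'(u_l)\bigr)_{1\le a\le r,\ l\ne i}.$$
Up to sign, this is the cross product of $\nabla F_1,\dots,\nabla F_r$. It is orthogonal to these gradients. It is divergence-free because $dF_1\wedge\dots\wedge dF_r$ is closed.

The field $e^{-F_2}V$ has both properties too. It is also analytic and bounded, with bounded derivative. It is tangent to every hyperplane on which $F_1$ is constant. Its time-$\tau$ flow $\Phi$ on $\Pi=\{F_1=0\}$ is therefore an analytic, volume-preserving bijection that preserves all $F_a$.

Extend it to $\mathbb R^m$ by $\Phi(u+s\mathbf 1)=\Phi(u)+s\mathbf 1$. The extension preserves volume. By translation invariance of $\mathcal U$, it also preserves $\sum_i\log f(u_i)$. Thus it preserves the law $f^{\otimes m}$.

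Let the first system be $X_T=E_m$ and $X_i=X_T-E_i$ for $i<m$. Its residual map is $e(x)=x_T\mathbf 1-(z,0)$. Let the second have residual map
$$\tilde e(x)=\Phi(e(x))=x_T\mathbf 1+\Phi(-z,0).$$
This has the form (2) and is a bijection. With independent noises of density $f$, the two systems induce the same law, which has a density.

For small $\tau>0$, the derivative of $\Phi$ is uniformly close to the identity. So $\tilde e_j-e_i$ is nonconstant for $i\ne j$. For the same reason, equation $i<m$ of the second system can be solved for $X_i$, so that system is also a structural model.

It remains to treat $i=j$. We have $V(0)=0$, and so $\Phi(0)=0$. Since the $g_a'$ are linearly independent, $V_i$ is not identically zero. It does not depend on $u_i$, so it is nonzero somewhere on $\Pi$. For small $\tau>0$, the function $\Phi(u)_i-u_i$ is therefore nonconstant for every $i$. No equation is shared. ∎

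### A.6 Proofs of Lemma 2, Theorem 4 and Corollary 1

Write $\delta_k=X_k-\bar X_k$ and $\delta N=N_i-\bar N_i$. Almost surely $\delta N\neq0$.

**Lemma 2.** On a strongly connected component, choose $\lambda<1$ above the spectral radius of $\Lambda$. The vector $v=\sum_{q\ge0}\lambda^{-q}\Lambda^q\mathbf 1$ is positive and satisfies $\Lambda v\le\lambda v$. Let $\kappa=\max_k|\delta_k|/v_k$ over the component.

If the component's outside parents are unchanged, then $|\delta_k|\le\lambda v_k\kappa$ for each of its members $k\ne i$. By induction in topological order, $\delta=0$ on all components not reachable from $i$.

On the component of $i$ we have $\kappa>0$, since $\delta N\ne0$. The maximum is therefore attained at $i$, and
$$\sum_{k\neq i}\Lambda_{ik}|\delta_k|\le\lambda v_i\kappa=\lambda|\delta_i|<|\delta_i|.\qquad∎$$

**Theorem 4.** Rescaling or shifting $e$ does not change the maximizer, so take $e(X)=N_i$. Then $\operatorname{Lip}_i(e)=1$, and $\operatorname{Lip}_k(e)=\Lambda_{ik}$ for $k\neq i$. Damping gives $|\delta N-\delta_i|<|\delta_i|$, so $\delta N$ and $\delta_i$ have the same sign.

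The vector $X$ is independent of $\bar N_i$, and $\bar X$ is independent of $N_i$. Hence $\operatorname{cov}(X_k,N_i)=\frac12\mathbb E[\delta_k\,\delta N]$, and
$$\sum_{k\ne i}\Lambda_{ik}|\operatorname{cov}(X_k,N_i)|\le\tfrac12\mathbb E\Bigl[|\delta N|\sum_{k\ne i}\Lambda_{ik}|\delta_k|\Bigr]<\tfrac12\mathbb E[\delta N\,\delta_i]=\operatorname{cov}(X_i,N_i).\qquad∎$$

**Corollary 1.** Apply Theorem 1 or Theorem 2(a) in both directions. Two equations of one system never differ by a constant, so sharing is a bijection. By analyticity, shared equations agree everywhere up to a constant. Theorem 4 assigns them to the same variable. Finally, $y_c=(x_c-h_c)/b_c$ determines $b_c$ through its slope in $x_c$, and then $h_c$. ∎

### A.7 Proof of Theorem 5

Constants depend only on $k$ and $L$. Unless indicated otherwise, function norms are in $L^2$ of the law of $X^*$.

**Step 1: prediction.** Let $R(r)$ and $R_n(r)$ be the population and empirical logistic losses of $r$, minus those of $r^*$. All functions involved are bounded by $kL$. The loss is 1-Lipschitz, and its second derivative is bounded above and below by positive constants on this range. So $R(r)$ is comparable to $\|r-r^*\|^2$, and the loss difference has second moment at most $CR(r)$.

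Each $r_i=\Delta\psi_i$ is bounded by $L$ and is $2L$-Lipschitz. Its interpolant at the knots is $2L$-Lipschitz and has error at most $2L\eta(1+|s|)$ at every $s$. Combine these interpolants with the nearest net matrix on the true support. By (A3), this gives a candidate $r^\circ$ with $m$ rows and $R(r^\circ)\le C\eta^2$.

Rounding knot values to precision $\eta^2$ gives a $k\eta^2$-cover of all candidates in the supremum norm. The logarithm of its size is at most $C(\log d+\eta^{-1}\log^2(2/\eta))$. Apply Bernstein's inequality and a union bound over the cover. At the stated sample size, with probability at least $1-\alpha$,
$$|R_n(r)-R(r)|\le\tfrac12R(r)+C_0\eta^2\quad\text{for every candidate }r.$$

It follows that $R_n(r)\ge-C_0\eta^2$ for all candidates, and that $R_n(r^\circ)\le C_1\eta^2$. Take $\lambda=(C_0+C_1+1)\eta^2$. The selected function $\hat r$ then has $\hat m\le m$ rows and satisfies $R_n(\hat r)\le C_1\eta^2+k\lambda$. Hence $\|\hat r-r^*\|\le C\eta$.

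The difference $F=r^*-\hat r$ depends on at most $2k$ coordinates. The law of $X^*$ dominates half the law of $X$. By (A3), the Lebesgue $L^2$ norm of $F$ on the cube in these coordinates is at most $C\eta$.

**Step 2: from prediction to rows.** Work in these coordinates. Fix a true row, say $w_1$, and put $\gamma=\min_j\|w_1-\hat w_j\|\le2L$. Suppose that $\gamma>0$.

Write $w_1=\sum_ja_j\hat w_j+\rho$, with $\rho$ orthogonal to all $\hat w_j$, and let $j_0$ maximize $|a_j|$. Form the groups (8) with $\hat w$ in place of $\tilde w$. The distances from $w_1$ to their spans are at least
$$\frac1L,\qquad\frac{\gamma}{1+L},\qquad\frac1{1+kL^2}.$$

The first bound follows from (A1). For the second, if $\|w_1-a\hat w_{j_0}\|=s$, the $T$-coordinate gives $|1-a|\le s$, so $\gamma\le(1+L)s$. For the third, the distance is at least $\max(\|\rho\|,|a_{j_0}|/L)$, while $1\le\|w_1\|\le\|\rho\|+kL|a_{j_0}|$.

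We can therefore choose vectors $v_1,v_2,v_3$ of norm at most one, orthogonal to the respective groups, with $w_1\cdot v_a=1/n_a$. Here the $n_a$ are positive integers with $n_1n_2n_3\le C/\gamma$. Taking finite differences of $F$ along these three vectors leaves $g(w_1\cdot x)$, where
$$g=\Delta_{1/n_1}\Delta_{1/n_2}\Delta_{1/n_3}r_1.$$

Integrate its square over the set where $\|z\|\le1/L$ and $w_1\cdot x\in[-1,4]$. All shifted points lie in the cube, so $\|g\|_{L^2[-1,4]}\le C\eta$.

By telescoping, $\Delta^3r_1=\Delta^4\psi_1$ is a sum of $n_1n_2n_3$ translates $g(\cdot+s)$ with $s\in[0,3]$. Now (A2) gives $1/L\le C\eta/\gamma$. Thus $\gamma\le C\eta\le\varepsilon$ for a suitable choice of $c$.

Distinct true rows are at least $1/L>2\varepsilon$ apart, so they are matched to distinct estimated rows. Since $\hat m\le m$, the matching is a bijection. ∎
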